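# Manifold Fitting under Unbounded Noise of Unknown and Unequal Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

High dimensional data are often modelled as points of a low dimensional manifold blurred by Gaussian noise, and the existing guarantees for fitting the manifold in this model give all samples the same variance. In this paper each sample has its own variance, drawn from an arbitrary unknown law. This covers Student, Cauchy and Laplace noise, as well as a few accurate samples hidden in clutter. For every such law, every codimension and every order of smoothness, we determine the minimax Hausdorff error up to logarithmic factors in the error and the sample size. A single estimator, which is told nothing about the noise, attains it. Its guarantee persists when the law of the variance changes arbitrarily along the manifold. The method rests on a reflection principle for curved surfaces, which gives weights under which Gaussian noise offsets itself at all variances simultaneously. As consequences, the manifold can be fitted at a polynomial rate under Laplace noise of fixed size, and fitting in clutter undergoes an all-or-nothing transition.

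## 1 Introduction

The manifold hypothesis holds that high dimensional observations lie near a set with few degrees of freedom. Manifold fitting asks for this set itself, as a smooth submanifold of the ambient space onto which data can be projected. Yao and Xia (2019) drew attention to a basic obstacle. When the noise is unbounded, some samples fall far from the manifold, and one cannot tell which. Their remedy was to let the noise of neighbouring samples offset itself in a weighted average.

The obstacle is more severe when the samples differ in quality. Suppose that we observe
$$x_i=y_i+\sigma_iZ_i\in\mathbb R^D,\qquad i=1,\dots,N.\tag{1.1}$$
The pairs $(y_i,\sigma_i)$ are unobserved and i.i.d., and the $Z_i$ are standard Gaussian vectors, independent of each other and of the pairs. The point $y_i$ has a law $\mu$ on a $d$-dimensional manifold $\mathcal M$. Given $y_i=y$, the noise level $\sigma_i$ has a law $\pi_y$ on $[0,\infty)$, about which we assume nothing. When $\pi_y=\pi$ does not depend on $y$, the noise is a general Gaussian scale mixture. We ask how accurately $\mathcal M$ can be fitted, and how much is lost by not knowing the noise.

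### 1.1 Related work

Most results concern a common small noise level $\sigma$. Fefferman et al. (2018) and Yao and Xia (2019) fit a smooth manifold with error $O(\sigma)$. Fefferman et al. (2019), Yao et al. (2023) and Li and Yao (2026) reduce the error to order $\sigma^2$, up to logarithms. Qiao and Yao (2026) find the minimax rate for $C^2$ manifolds when $\sigma\asymp(\log N/N)^{1/(d+2)}$, and they review a method that cancels the leading curvature bias by combining smoothing scales. For fixed $\sigma$ the known rates are logarithmic (Genovese et al., 2012; Fefferman et al., 2023). Higher smoothness is exploited by Aamari and Levrard (2019) and Aizenbud and Sober (2021), for noiseless samples or samples in a tube.

Capitao-Miniconi et al. (2023) allow an unknown noise law with independent blocks of coordinates and obtain logarithmic rates. They ask whether one can adapt to ordinary smooth noise, with polynomial rates governed by the intrinsic dimension. Our results answer the corresponding question for Gaussian scale mixtures.

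Two neighbouring problems are close to ours. If $\mathcal M$ is a single point, (1.1) is mean estimation with entangled variances (Chierichetti et al., 2014), which Compton and Valiant (2024) approach by testing the balance of the sample around a candidate at many scales. If some samples are exact and the rest are clutter, we meet the clutter model of Genovese et al. (2012) and the connect-the-dots problem of Arias-Castro et al. (2005).

### 1.2 Motivation

Suppose first that $\mathcal M$ lies in a hyperplane. A weight that is odd under reflection in the hyperplane has mean zero at every noise level, so the offset of the noise is exact. Curvature destroys this symmetry and leaves a bias of order $\sigma_i^2$. With a common known variance one could subtract the bias. In (1.1) its size is unknown and may change from point to point.

We restore the symmetry instead. Adding Gaussian noise amounts to running the heat equation on the weight. We therefore construct a weight whose heat flow vanishes on a given curved surface *at all times*, up to an error smaller than any power of $N$. The weight also oscillates, so that very noisy samples contribute to its variance but not to its mean. No feature of the noise law has to be estimated.

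### 1.3 Main contribution

We associate an explicit rate $\rho(N)$ with each noise law and prove the following, up to logarithmic factors.

- One estimator $\mathcal M_{\rm out}$ has Hausdorff error at most $\rho(N)$ for every noise law in (1.1).
- $\mathcal M_{\rm out}$ is a $d$-dimensional manifold obeying the same reach and smoothness bounds as $\mathcal M$.
- For every scale mixture $\pi$, no estimator does better than $\rho(N)$, even if it knows $\pi$.

The constants do not depend on the noise law, which may change with $N$.

### 1.4 Organization

Section 2 defines $\mathcal M_{\rm out}$ and states the main results, Theorem 2 and Theorem 3. Section 3 studies the estimated bias $f$ on which the method is based. Section 4 proves the main results, Section 5 gives examples, and Section 6 discusses limitations. Four lemmas are proved in Appendix A.

## 2 Proposed method

### 2.1 Content and notations

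Fix integers $1\le d<D$ and $k\ge2$, put $q=D-d$, and fix $\tau,\Lambda>0$. Let $\mathfrak M$ be the class of compact boundaryless $d$-dimensional $C^k$ submanifolds $\mathcal M$ of the unit ball that have reach at least $\tau$ and the following property. For each $y\in\mathcal M$ there is a map $g_y$ from the ball of radius $\tau/4$ in $T_y\mathcal M$ to the normal space, with derivatives of orders $2,\dots,k$ bounded by $\Lambda$, whose graph lies in $\mathcal M$ and contains $\mathcal M\cap B(y,\tau/4)$.

Let $\mathcal P$ be the class of probability measures $\mu$ on such manifolds with density in $[1/\Lambda,\Lambda]$. They satisfy $\mu(B(x,r))\le Cr^d$ for all $x$ and $r$. We write $H$ for the Hausdorff distance.

The constants $c,C$ depend only on $(d,D,k,\tau,\Lambda)$, and $N$ is always larger than such a constant. We put
$$n=\lceil\log^2N\rceil,$$
so that $N^Ce^{-cn}\to0$. We write $a\preceq b$ for $a\le n^Cb$.

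**Definition 1 (Rate of a noise law).** For $0<h\le1$ let
$$F(h)=\inf_y\pi_y([0,h]),\qquad p(h)=\sup_y\int\min(1,h/\sigma)^q\min(1,1/\sigma)^d\,\pi_y(d\sigma).$$
Define
$$J(\ell)=\sup_{\ell^k\le h\le\ell}\ \ell^d\Big(\frac{\ell^k}{h}\Big)^2\frac{F(h)^2}{p(h)},\qquad \rho(N)=\inf\{\ell^k:\ 0<\ell\le1,\ NJ(\ell)\ge1\},$$
with $\rho(N)=1$ if the set is empty.

A box of width $\ell$ and thickness $h$ along $\mathcal M$ receives roughly $N\ell^dp(h)$ samples, of which $N\ell^dF(h)$ have noise level at most $h$. Thus $NJ(\ell)$ is the squared signal-to-noise ratio with which the best box detects a displacement $\ell^k$. We will use
$$F(h)\le p(h)\le p(h')\le(h'/h)^qp(h)\qquad(h\le h'\le1).\tag{2.1}$$
Also $\rho$ is nonincreasing, and $\rho(N)\ge N^{-k/d}$ because $J(\ell)\le\ell^d$.

### 2.2 Definition of the approximated manifold

**Weights.** For $u\in\mathbb R^j$, in any dimension $j$, let $K_t(u)=t^{-j/2}e^{-|u|^2/2t}$. Write $v=(u,z,w)\in\mathbb R^d\times\mathbb R\times\mathbb R^{q-1}$. For a multi-index $\gamma$ and an integer $m\ge0$, put
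$$c_m(z,t)=\frac{(-1)^m\partial_z^{2m}K_t(z)}{(2m-1)!!},\qquad e_{\gamma,m}=\partial^\gamma K_t(u)\,c_m(z,t),\qquad U_0=K_t(u)\int_0^zc_n(z',t)\,dz'.$$
Then $c_m(0,t)=t^{-m-1/2}$, and
$$\partial_z^2e_{\gamma,m}=-(2m+1)e_{\gamma,m+1},\qquad u_ie_{\gamma,m}=-e_{\gamma+1_i,m-1}-\gamma_ie_{\gamma-1_i,m}\ \text{ on }\{z=0\}.\tag{2.2}$$

Let $S$ be a polynomial of degree less than $k$ on $\mathbb R^d$, and let $\|S\|$ be the sum of the absolute values of its coefficients. For $1\le j\le j_0=\lfloor n/2k\rfloor$ set
$$U_j=-\sum_{i=1}^j\frac{S(u)^i}{i!}\,\partial_z^iU_{j-i}\qquad\text{on }\{z=0\}.\tag{2.3}$$
Parity in $z$, the identity $\partial_zU_0=e_{0,n}$ and (2.2) reduce the right-hand side to a linear combination of the $e_{\gamma,m}$ with $|\gamma|\le kj$ and $|m-n|\le kj$. The same combination defines $U_j$ for all $z$. This recursion is a heat-equation analogue of the perturbation series for reflection from a rough surface (Rice, 1951). Our two weights are
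$$\alpha(v)=e_{0,n}(u,z,1)K_1(w),\qquad\beta_S(v)=\sum_{j=0}^{j_0}U_j(u,z,1)K_1(w).$$

**Patches.** A *patch* $\Gamma$ consists of:

- a centre $x\in B(0,2)$;
- orthonormal coordinates $(u,\zeta)\in\mathbb R^d\times\mathbb R^q$ with origin $x$;
- a polynomial $P:\mathbb R^d\to\mathbb R^q$ of degree less than $k$, with no constant or linear terms and with coefficients bounded by $\Lambda$.

We write $\Gamma(a)=(a,P(a))$, and we call $\psi=\zeta-P(u)$ the residual. We only use patches from a fixed $N^{-2k}$-net of this parameter set, of cardinality at most $N^C$. The width $\ell$ and the thickness $h$ range over the powers of two with
$$N^{-1}\le\ell\le n^{-5k},\qquad n^5\ell^k\le h\le\ell/n^2.\tag{2.4}$$

**Estimated bias.** Let $r=\ell/\kappa$, where $\kappa$ is the constant of Lemma 8. A *node* is a point $b\in4r\mathbb Z^d$ with $|b|\le\ell$. For $h'\in\{h,h/n^3\}$ let $v_a(y)=(y-\Gamma(a))/h'$, and let $a$ run over the points of $h'\mathbb Z^d$ with $|a-b|\le r/2$. Define
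$$A_{b,h'}=\sum_{i=1}^N\sum_a\alpha(v_a(x_i)),\qquad B_{b,j}=\sum_{i=1}^N\sum_a\beta_{S_{a,j}}(v_a(x_i))\quad(1\le j\le q).$$
In $A_{b,h'}$ the first normal coordinate plays the role of $z$. In $B_{b,j}$ the $j$-th one does, $h'=h$, and $S_{a,j}(u)=\{P_j(a+hu)-P_j(a)\}/h$. Note that $\|S_{a,j}\|\le C\ell\le n^{-4k}$.

The bias from the patch to $\mathcal M$ near $b$ is estimated by $f_j(b)=hB_{b,j}/A_{b,h}$. Let $m_{\mathcal T}$ be the number of samples in the tube $\mathcal T=\{|u|\le2\ell,\ |\psi|\le2nh\}$, and put $\varepsilon=n^2\sqrt{m_{\mathcal T}+n}$. We *accept* $(\Gamma,\ell,h)$ if, for all nodes $b$ and all $j$,
$$A_{b,h/n^3}\ge\varepsilon\qquad\text{and}\qquad|B_{b,j}|+\varepsilon\le\frac{n\ell^k}{h}A_{b,h}.\tag{2.5}$$
The first condition checks that the manifold is present. The second checks that $|f_j(b)|\le n\ell^k$, with a margin for sampling error.

**Output.** Let $\mathcal S_\ell$ be the set of centres accepted with width $\ell$ and some $h$. Following Lepski (1991), let $\hat\ell$ be the smallest $\ell$ such that $\mathcal S_\ell\neq\emptyset$ and, for each $\ell'\ge\ell$, every point of $\mathcal S_{\ell'}$ is within $2n^2\ell'^k$ of $\mathcal S_\ell$. Fix a finite $N^{-k}$-net of $(\mathfrak M,H)$. We let $\mathcal M_{\rm out}$ be the member of this net closest to $\mathcal S_{\hat\ell}$, or a fixed member if $\hat\ell$ does not exist.

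### 2.3 Convergence and optimality of the approximated manifold

By construction $\mathcal M_{\rm out}\in\mathfrak M$, so it is a $C^k$ manifold of reach at least $\tau$. Our first theorem bounds its error.

**Theorem 2.** *There is a constant $A=A(d,D,k,\tau,\Lambda)$ such that, for every $\mu\in\mathcal P$ and every family $(\pi_y)$, with probability at least $1-N^{-k}$,*
$$H(\mathcal M_{\rm out},\mathcal M)\le(\log N)^A\,\rho\big(N/(\log N)^A\big).$$

For $\pi_y=\pi$, let
$$\mathcal R(N,\pi)=\inf_{\hat{\mathcal M}}\sup_{\mu\in\mathcal P}\mathbb E\,H(\hat{\mathcal M},\mathcal M)$$
be the minimax risk over all estimators that may use $\pi$. In the next two statements $\tau$ is small enough, and $\Lambda$ large enough, in terms of $(d,D,k)$.

**Theorem 3.** *There is a constant $A=A(d,D,k,\tau,\Lambda)$ such that, for every law $\pi$ on $[0,\infty)$,*
$$\mathcal R(N,\pi)\ge(\log N)^{-A}\,\rho\big(N(\log N)^A\big).$$

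**Corollary 4.** *There is a constant $A$ such that, for every law $\pi$ on $[0,\infty)$,*
$$\sup_{\mu\in\mathcal P}\mathbb E\,H(\mathcal M_{\rm out},\mathcal M)\le(\log N)^A\,\mathcal R\big(\lfloor N/(\log N)^A\rfloor,\pi\big).$$

*Proof.* Let $A_0$ be valid in both theorems. The exceptional event in Theorem 2 adds at most $2N^{-k}\le2\rho(N)$ to the risk. Apply Theorem 3 with sample size $\lfloor N/(\log N)^{2A_0+1}\rfloor$ and use the monotonicity of $\rho$. ∎

The proofs depend on each other as follows. Theorem 5 is the reflection principle. It gives the means of $A_{b,h'}$ and $B_{b,j}$ in Lemma 6, while Lemma 7 bounds their fluctuations. With the geometric Lemma 8, these yield Propositions 9 and 10, and hence Theorem 2. Theorem 3 follows from Lemmas 11–13.

## 3 Bounds regarding the function $f$

### 3.1 Properties of $\alpha$ and $\beta_S$

For $s\ge0$ put $t=1+s^2$ and
$$W(v,s)=t^{-n}K_t(v)\,\mathbf 1\{|v|\le n,\ s\le1\}.$$

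**Theorem 5.** *Let $\|S\|\le n^{-4k}$, $v=(u,z,w)$ and $s\ge0$.*

1. *Both $|\alpha(v)|$ and $|\beta_S(v)|$ are at most $ne^{-|v|^2/4}$.*
2. *If $|v|>n$ or $s>1$, then $\mathbb E\alpha(v+sZ)$ and $\mathbb E\beta_S(v+sZ)$ are $O(e^{-cn})$.*
3. *If $|v|\le n$, $s\le1$ and $|z|\le1/n$, then for some $\vartheta,\vartheta'\in[1/2,2]$,*
$$\mathbb E\alpha(v+sZ)=\vartheta W(v,s),\qquad\mathbb E\beta_S(v+sZ)=\vartheta'W(v,s)\,\big(z-S(u)\big)+O(e^{-cn}).$$

*Proof.* By (2.2),
$$c_m(z,t)=\sum_{i\ge0}(-1)^ia_{m,i}\,t^{-m-i-1/2}z^{2i},\qquad a_{m,i}=\frac{(2m+1)(2m+3)\cdots(2m+2i-1)}{(2i)!}\le\frac{(m+1)^i}{i!}.\tag{3.1}$$
Let $\|U_j\|$ be the sum of the absolute values of the coefficients of $U_j$, with $\|U_0\|=1$. All indices that occur satisfy $|\gamma|\le n/2$ and $n/2\le m\le3n/2$. On $\{z=0\}$, therefore, the operation $\partial_z^i/i!$ multiplies the coefficient sum by at most $n^i$, and a factor $u_i$ multiplies it by at most $n$. So (2.3) gives $\|U_j\|\le\sum_{i=1}^j(n^k\|S\|)^i\|U_{j-i}\|$, and by induction
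$$\|U_j\|\le(2n^{-3k})^j.\tag{3.2}$$

Since $\int_0^zc_n=-\partial_zc_{n-1}/(2n-1)$, both weights are linear combinations of partial derivatives of $K_1(v)$. Averaging over $sZ$ thus replaces $t=1$ by $t=1+s^2$. Cramér's inequality for Hermite functions (Indritz, 1961) states that
$$|\partial_z^jK_t(z)|\le t^{-(j+1)/2}\sqrt{j!}\,e^{-z^2/4t}.$$
It gives $|e_{\gamma,m}|\le C\sqrt n\,n^{|\gamma|/2}t^{-n/2}e^{-(|u|^2+z^2)/4t}$, and the same bound with $\gamma=0$ for $U_0$. With (3.2), both expectations are bounded by $nt^{-n/2}e^{-|v|^2/4t}$. This proves (1) and (2).

For (3), fix $|u|\le n$ and $t\in[1,2]$. For complex $z$ and $\lambda$ put
$$Q(z,\lambda)=\frac{\sum_{j=0}^{j_0}\lambda^jU_j(u,z,t)}{t^{-n-1/2}K_t(u)}.$$
Let $|z|\le2/n$ and $|\lambda|\le2$. By (3.1), $|c_m(z,t)|\le2t^{-m-1/2}$. The Hermite polynomials satisfy $|He_j(x)|\le(|x|+\sqrt j)^j$, so $|\partial^\gamma K_t(u)|\le(2n)^{|\gamma|}K_t(u)$. Hence the terms of $Q$ with $j\ge1$ sum in modulus to at most
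$$2\sum_{j\ge1}\big\{2\,(4n)^k\,2n^{-3k}\big\}^j\le Cn^{-4}.\tag{3.3}$$
The term $j=0$ is at most $4/n$, so $|Q|\le1$.

We have $|S(u)|\le n^{-3k}$. By (2.3), the function $\lambda\mapsto Q(\lambda S(u),\lambda)$ vanishes to order $j_0+1$ at zero. The Schwarz lemma on $|\lambda|\le2$ gives $|Q(S(u),1)|\le2^{-j_0}$.

For real $|z|\le1/n$, (3.1) gives $t^{n+1/2}c_n(z,t)=1+O(1/n)$, which proves the claim about $\alpha$. Together with (3.3) and Cauchy's estimate, it also gives $\partial_zQ(z,1)=1+O(1/n)$. Integrating from $S(u)$ to $z$ proves the claim about $\beta_S$. In both cases the factor $e^{z^2/2t}=1+O(n^{-2})$ is absorbed into $\vartheta$ or $\vartheta'$. ∎

### 3.2 Properties of $A_{b,h'}$ and $B_{b,j}$

Fix $(\Gamma,\ell,h)$ and define a positive measure on $\mathcal M$ by
$$\nu_{b,h'}(dy)=\sum_a\int W\big(v_a(y),\sigma/h'\big)\,\pi_y(d\sigma)\,\mu(dy).$$

**Lemma 6.** *The measure $\nu_{b,h'}$ is carried by points of $\mathcal M\cap B(\Gamma(b),r)$ with $|\psi|\le2nh'$. If it vanishes, then $\mathbb EA_{b,h'}=o(1)$. If $|\psi|\le h'/2n$ on $\mathcal M\cap B(x,2\ell)$, then*
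$$\mathbb EA_{b,h'}=N\!\int\!\vartheta\,d\nu_{b,h'}+o(1),\qquad\text{and, when }h'=h,\qquad\mathbb EB_{b,j}=\frac Nh\!\int\!\vartheta_j\psi_j\,d\nu_{b,h}+o(1),$$
*where $\vartheta,\vartheta_j$ are functions with values in $[1/2,2]$.*

*Proof.* If $|v_a(y)|\le n$, then $|y-\Gamma(a)|\le nh'\le\ell/n$. Since $|\nabla P|\le C\ell$ near the patch, this gives the first claim. For $B_{b,j}$, the coordinates of $v_a(y)$ satisfy $z-S_{a,j}(u)=\psi_j(y)/h$. So the last hypothesis gives $|z|\le1/n$ whenever $|v_a(y)|\le n$, and the same holds for $A_{b,h'}$.

Now condition on $(y_i,\sigma_i)$ and apply Theorem 5. There are at most $N^C$ pairs $(i,a)$, so the errors sum to $o(1)$. ∎

Thus the population version of $f_j(b)$ is, up to a bounded factor, an average of the true residual $\psi_j$ with positive weights. The noise law affects only the weights.

**Lemma 7.** *There is an event $\mathcal E$ of probability at least $1-N^{-k}$ on which, for all $(\Gamma,\ell,h)$, every $A_{b,h'}$ and $B_{b,j}$ is within $\varepsilon/4$ of its mean, and $\varepsilon^2\preceq N\ell^dp(h)+1$.*

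*Proof.* Let $P_{\mathcal T}=\mathbb P(x_1\in\mathcal T)$. By Theorem 5(1), one sample contributes at most $Cn$ to a statistic, and at most $e^{-n}$ if it lies outside $\mathcal T$. By Bernstein's inequality, with probability at least $1-4e^{-n}$ the statistic deviates from its mean by at most $Cn^{3/2}\sqrt{NP_{\mathcal T}+n}$, and $m_{\mathcal T}+n\asymp NP_{\mathcal T}+n$. Take a union bound over the at most $N^C$ statistics.

It remains to show that $P_{\mathcal T}\preceq\ell^dp(h)$. Let $R=|y-x|\le3$. If $R\le6\ell$, conditioning on the tangential part of $Z$ gives
$$\mathbb P(y+\sigma Z\in\mathcal T)\le C\min(1,nh/\sigma)^q\min(1,\ell/\sigma)^d.$$
If $R>6\ell$, then $\mathcal T\subset B(x,R/2)$. The probability is then at most
$$C\ell^d(nh)^q\sigma^{-D}e^{-R^2/8\sigma^2}\le C\ell^d(nh)^q\max(\sigma,R)^{-D}.$$
In both cases it is at most $Cn^q\min(1,h/\sigma)^q\min(1,1/\sigma)^d\min(1,\ell/R)^d$. Integrate over $\sigma$, and then use $\int\min(1,\ell/R)^d\,d\mu\le C\ell^d\log(1/\ell)$. ∎

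### 3.3 Properties of the accepted patches

The next lemma turns small local averages into a uniform bound. It is proved in Appendix A.1.

**Lemma 8.** *Let $\kappa$ be a sufficiently large constant and let $\delta\le\ell/n$. Suppose that, for each node $b$ and each $j$, some probability measure on $\mathcal M\cap B(\Gamma(b),r)$ gives $\psi_j$ a mean of modulus at most $\delta$. Then $|\psi|\le C(\delta+\ell^k)$ on $\mathcal M\cap B(x,2\ell)$, and $d(x,\mathcal M)\le C(\delta+\ell^k)$.*

**Proposition 9.** *On $\mathcal E$, for every $\ell$, each point of $\mathcal S_\ell$ is within $n^2\ell^k$ of $\mathcal M$.*

*Proof.* Let $(\Gamma,\ell,h)$ be accepted. The first condition in (2.5) gives $\mathbb EA_{b,h/n^3}\ge1$, so $\nu_{b,h/n^3}\ne0$ for every node. Lemma 8 with $\delta=2h/n^2$ gives $|\psi|\le Ch/n^2\le h/2n$ on $\mathcal M\cap B(x,2\ell)$. The formulas of Lemma 6 therefore hold with $h'=h$.

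The second condition gives $|\mathbb EB_{b,j}|+\varepsilon/2\le(n\ell^k/h)\,\mathbb EA_{b,h}$. Consequently $\nu_{b,h}\neq0$ and
$$\Big|\int\vartheta_j\psi_j\,d\nu_{b,h}\Big|\le4n\ell^k\int\vartheta_j\,d\nu_{b,h}.$$
Apply Lemma 8 again, with $\delta=4n\ell^k$. ∎

**Proposition 10.** *There is a constant $A_1$ with the following property. Suppose that $\ell_0\le n^{-5k-8}$ and $NJ(\ell_0)\ge n^{A_1}$, and let $\ell$ be a power of two in $[n^7\ell_0,2n^7\ell_0]$. Then, on $\mathcal E$, each point of $\mathcal M$ is within $\ell^k$ of $\mathcal S_\ell$.*

*Proof.* Choose $h_0\in[\ell_0^k,\ell_0]$ that attains at least half of the supremum defining $J(\ell_0)$. By (2.1), $N\ell_0^dp(h_0)\ge1$, and in particular $\ell\ge1/N$. Let $h$ be the smallest power of two that is at least $\max(n^4h_0,n^5\ell^k)$. Then (2.4) holds and $h\preceq h_0$. Lemma 7 and (2.1) give
$$\varepsilon^2\preceq N\ell^dp(h_0)\preceq n^{-A_1}\Big(\frac{\ell^k}{h}N\ell^dF(h_0)\Big)^2,\tag{3.4}$$
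with exponents that do not depend on $A_1$.

Fix $y_0\in\mathcal M$. Let $\Gamma$ be the net patch closest to the one given by the Taylor polynomial of $g_{y_0}$. Then $|x-y_0|\le\ell^k$, and $|\psi|\le C\ell^k\le Ch/n^5$ on $\mathcal M\cap B(x,2\ell)$. So the formulas of Lemma 6 hold for both values of $h'$.

The points $y\in\mathcal M\cap B(x,2\ell)$ with $|u(y)-b|\le r/4$ have $\mu$-mass at least $c\ell^d$. Each of them has $|v_a(y)|\le C$ for some $a$. If also $\sigma\le h_0$, then $\sigma/h'\le1/n$, and so $W(v_a(y),\sigma/h')\ge c$. Therefore
$$\mathbb EA_{b,h'}\ge cN\ell^dF(h_0)-o(1),\qquad|\mathbb EB_{b,j}|\le C\frac{\ell^k}{h}\mathbb EA_{b,h}+o(1).$$
For large $A_1$, (3.4) now gives $(\ell^k/h)\,\mathbb EA_{b,h'}\ge2\varepsilon$. Both conditions in (2.5) follow on $\mathcal E$. ∎

## 4 Proofs of Theorem 2 and Theorem 3

**Proof of Theorem 2.** Let $\rho_0=\rho(N/n^{A_1})$. It suffices to show that $H(\mathcal M_{\rm out},\mathcal M)\preceq\rho_0$ on $\mathcal E$. Since $H\le2$, we may assume that $2\rho_0\le n^{-k(5k+8)}$. Choose $\ell_0$ with $\ell_0^k\le2\rho_0$ and $NJ(\ell_0)\ge n^{A_1}$, and take $\ell$ as in Proposition 10.

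For $\ell'\ge\ell$, Propositions 9 and 10 place every point of $\mathcal S_{\ell'}$ within $2n^2\ell'^k$ of $\mathcal S_\ell$. Hence $\hat\ell\le\ell$. By Proposition 9, $\mathcal S_{\hat\ell}$ lies within $n^2\ell^k$ of $\mathcal M$. Conversely, $\mathcal M$ lies within $\ell^k$ of $\mathcal S_\ell$, which lies within $2n^2\ell^k$ of $\mathcal S_{\hat\ell}$. So $H(\mathcal S_{\hat\ell},\mathcal M)\le3n^2\ell^k$, and
$$H(\mathcal M_{\rm out},\mathcal M)\le6n^2\ell^k+N^{-k}\preceq\rho_0.\qquad∎$$

A comparison of two manifolds cannot prove Theorem 3. One exact sample can tell two given manifolds apart, even when that sample cannot be found among the clutter. We therefore use a random manifold that is rough at all small scales.

Let $A$ be a large constant. The exponents hidden in $\preceq$ below do not depend on it. Put
$$\eta=n^{-A},\qquad s=\tfrac12\rho(N/\eta)^{1/k},\qquad\ell=1/\lceil 1/(\eta s)\rceil,\qquad\delta=\ell^k.$$
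Then $\ell\ge N^{-2}$ for large $N$, and
$$NJ(r)\le\eta\qquad\text{for all }r\le s.\tag{4.1}$$

Embed the torus $\mathbb T=(\mathbb R/\mathbb Z)^d$ smoothly in $B(0,1/2)$ as a hypersurface of $\mathbb R^{d+1}\subset\mathbb R^D$. An orthonormal normal frame gives smooth bi-Lipschitz tubular coordinates $\Phi(u,\zeta)$. For $G:\mathbb T\to\mathbb R^q$, let $\mu_G$ be the image of Lebesgue measure under $u\mapsto\Phi(u,G(u))$, and let $\mathcal M_G$ be its support. Our assumption on $\tau$ and $\Lambda$ is that $\mu_G\in\mathcal P$ whenever the $C^k$ norm of $G$ is small.

**Lemma 11.** *Let $k'=k+1/n$. There is a centred Gaussian field $\Xi:\mathbb T\to\mathbb R^q$ with i.i.d. coordinates such that:*

1. *with probability at least $1/2$, $\ell^{|\gamma|}\|\partial^\gamma\Xi\|_\infty\le\delta n^{-4}$ for all $|\gamma|\le k$;*
2. *for $r\le\ell$, the conditional standard deviation of $\Xi_1(u)$, given the values of $\Xi_1$ at finitely many points at distance at least $r$ from $u$, is at least $cn^{-6}r^{k'}$.*

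Cut $\mathbb T$ into $\ell^{-d}$ cubes of side $\ell$. In the $i$-th cube place a rescaled copy $\chi_i$ of a fixed smooth bump of height one. Let $\omega$ be uniform on $\{0,1\}^{\ell^{-d}}$ and put
$$G=\delta n^{-3}\sum_i\omega_i\chi_i\cdot(1,0,\dots,0)+\Xi,$$
where $\Xi$ is independent of $\omega$ and is conditioned on the event in Lemma 11(1). Then $\mu_G\in\mathcal P$ and $\|G\|_\infty\le\delta/n^2$. Manifolds with different $\omega$ are at Hausdorff distance at least $c\delta n^{-3}$.

Let $\phi_\sigma$ be the law or density of $\sigma Z$, and let $R=R(x)$ be the distance from $x$ to $\mathcal M_0$. For $\sigma>\delta/n$ put
$$E_\sigma(x)=n^{-d-1}\sigma^{-q}\min(1,1/\sigma)^d\,e^{-R^2/2\sigma^2}\,\mathbf 1\{R\le n\sigma\}.$$
The ball $B(x,R+2\sigma/n)$ has $\mu_G$-mass at least $c\min(1,\sigma/n)^d$. Hence $\mu_G*\phi_\sigma\ge2E_\sigma$ for all our $G$, and also for $G=0$. We can therefore split the law of a sample by noise level, lending a fixed background $\lambda_0$ to the two cleaner parts:
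$$\begin{aligned}
\lambda_0&=\int_{\sigma>\delta/n}E_\sigma\,d\pi,\qquad\qquad\lambda_1^G=\int_{\sigma>s}(\mu_G*\phi_\sigma-2E_\sigma)\,d\pi,\\
\lambda_2^G&=\lambda_0+\int_{\delta/n<\sigma\le s}\big(\mathbf 1\{R\le n\sigma\}\,\mu_G*\phi_\sigma-2E_\sigma\big)\,d\pi,\\
\lambda_3^G&=\lambda_0+\mathbf 1\{R\le2\delta\}\int_{\sigma\le\delta/n}\mu_G*\phi_\sigma\,d\pi.
\end{aligned}$$
The indicators remove only samples with $|Z|>n/2$. So $\lambda_1^G+\lambda_2^G+\lambda_3^G$ differs from the law of a sample by mass at most $e^{-n}$.

Given $G$, let $X_1,X_2,X_3$ be independent Poisson processes with intensities $2N\lambda_i^G$. We write $I$ for mutual information.

**Lemma 12.** *After a change of $o(1)$ in total variation in the conditional law of $X_1$, uniformly in $G$, we have $I(G;X_1)\preceq s^{-d}$. Moreover, $I(G;X_2)\preceq\eta\ell^{-d}$.*

**Lemma 13.** $I(\omega;X_3)\preceq1+\eta\ell^{-d}$.

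Lemmas 11–13 are proved in Appendices A.2–A.4.

**Proof of Theorem 3.** Up to $o(1)$ in total variation, the union of the three processes contains $N$ independent samples from (1.1). Since $\omega$ is a function of $G$ and the processes are conditionally independent,
$$I(\omega;X_1,X_2,X_3)\le I(G;X_1)+I(G;X_2)+I(\omega;X_3)\preceq\eta\ell^{-d}.$$
Here we used $1\le s^{-d}\le\eta\ell^{-d}$. For large $A$ the information is $o(\ell^{-d})$, whereas $\omega$ has entropy $\ell^{-d}\log2$. By Fano's inequality, every guess of $\omega$ is wrong with probability $1-o(1)$.

An estimate of $\mathcal M_G$ with error below $c\delta n^{-3}/2$ determines $\omega$. Therefore
$$\mathcal R(N,\pi)\ge c\delta n^{-3}\ge n^{-Ak-4}\rho(Nn^A),$$
which is the claim after renaming $A$. ∎

## 5 Examples

All rates in this section are stated up to logarithmic factors.

**Small noise with arbitrary tails.** Suppose only that $\pi_y([0,\sigma])\ge1/2$ for all $y$, where $\sigma\le1$ is unknown. Then $J(\ell)\ge\frac14\ell^d\min(1,\ell^k/\sigma)^2$ for $\ell\ge\sigma$. The error of $\mathcal M_{\rm out}$ is thus at most
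$$\max\big\{N^{-k/d},\ (\sigma^2/N)^{k/(2k+d)},\ \sigma^k\big\}.$$
By Theorem 3, this is optimal even for Gaussian noise of known level $\sigma$. In particular, about $\sigma^{-(d+2k-2)}$ samples give error $\sigma^k$, also under Cauchy noise whose scale varies along $\mathcal M$.

**Noise of fixed size.** Let $\pi$ be fixed, with $F(h)\asymp h^a$ as $h\to0$. Then $p(h)$ is of order $h^{\min(a,q)}$, so $F^2/p$ is of order $h^{a'}$ with $a'=\max(a,2a-q)$. The minimax rate is
$$N^{-k/(d+ka')}\quad\text{if }a'\le2,\qquad\qquad N^{-k/(d+2k-2+a')}\quad\text{if }a'\ge2.$$
For multivariate Laplace noise, $\sigma_i^2$ is exponential and $a=2$. The rate is $N^{-k/(2k+d)}$ in codimension at least two and $N^{-k/(2k+d+1)}$ for hypersurfaces. This holds even if the typical noise is far larger than $\mathcal M$.

**Exact samples in clutter.** Let $\sigma_i=0$ with probability $w\le1/2$, and $\sigma_i=1$ otherwise. For $\ell<1$ we have $J(\ell)\asymp\ell^dw^2/(w+\ell^{kq})$. Suppose that $kq>d$, and put $w_N=N^{-kq/(d+kq)}$.

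- If $w\ge w_N(\log N)^C$, the minimax rate is $(Nw)^{-k/d}$, as if the clutter had been removed.
- If $w\le w_N(\log N)^{-C}$, no estimator has a polynomial rate.

The threshold $Nw_N$ has the order found by Arias-Castro et al. (2005) for the number of uniform points that a smooth surface can pass through by chance.

## 6 Discussion

Two functions govern manifold fitting under Gaussian scale mixtures: the fraction $F(h)$ of samples accurate to scale $h$, and the background $p(h)$ against which they must be found. Up to logarithms, knowing the noise law does not improve the minimax risk. Yao and Xia (2019) close by proposing to exploit the cancellations that occur on symmetric manifolds. In that spirit, Theorem 5 shows that every polynomial patch behaves, for Gaussian noise, as if it had a mirror symmetry.

The results have three limitations.

First, the logarithmic exponents are large and the constants depend on $D$. Theorem 2 says nothing when the minimax risk is itself logarithmic, as for Gaussian or Cauchy noise of fixed size. For a common variance and $k=2$, earlier bounds have better logarithmic factors.

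Second, the point cloud $\mathcal S_{\hat\ell}$, which already has the stated accuracy, takes $N^{O(1)}$ operations with a large exponent. The final selection from a net of $\mathfrak M$ is not efficient.

Third, the reflection uses the isotropy of each noise vector. We do not treat unknown anisotropic covariances.

## Appendix A. Proofs

### A.1 Proof of Lemma 8

The node $b=0$ provides a point $y_0\in\mathcal M\cap B(x,r)$. The chart $Y(w)=y_0+w+g_{y_0}(w)$, $|w|\le3\ell$, is 2-Lipschitz and covers $\mathcal M\cap B(x,2\ell)$. Let $Q$ be the Taylor polynomial of degree $k-1$ of $\psi_j\circ Y$, so that $\psi_j\circ Y=Q+O(\ell^k)$. Let $\|Q\|_\infty$ be its supremum on $|w|\le3\ell$. Markov's inequality gives $|\nabla Q|\le C\|Q\|_\infty/\ell$ there.

For each node choose $Y(w_b)\in B(\Gamma(b),r)$. Every $w$ with $Y(w)\in B(\Gamma(b),r)$ is within $2r$ of $w_b$. The hypothesis therefore gives
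$$|Q|\le\delta+C\ell^k+C\|Q\|_\infty/\kappa\qquad\text{on }B(w_b,r/2).$$
The points $w_b$ are $r$-separated. So these balls are disjoint and have total volume at least $c\ell^d$, with $c$ independent of $\kappa$.

We now use the Remez inequality (Brudnyi and Ganzburg, 1973): the supremum on a ball of a polynomial of bounded degree is at most a constant times its supremum on any subset occupying a fixed fraction of the volume. It yields $\|Q\|_\infty\le C(\delta+\ell^k+\|Q\|_\infty/\kappa)$. For large $\kappa$ this gives $\|Q\|_\infty\le C(\delta+\ell^k)$, which proves the first claim.

It follows that the derivative of $\psi\circ Y$ is $O(1/n)$. So is that of $\zeta\circ Y$, because $|\nabla P|\le C\ell$. The derivative of $Y$ is within $C\ell$ of a fixed isometric inclusion. Hence the derivative of $u\circ Y$ is uniformly within $O(1/n)$ of a fixed linear isometry. Since $|u(Y(0))|\le r$, the contraction principle gives $w$ with $|w|\le2r$ and $u(Y(w))=0$. At this point $|Y(w)-x|=|\psi(Y(w))|\le C(\delta+\ell^k)$. ∎

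### A.2 Proof of Lemma 11

Let each coordinate of $\Xi$ be
$$\sum_{m\in\mathbb Z^d}a_m\big(\xi_m\cos2\pi m\cdot u+\xi_m'\sin2\pi m\cdot u\big),\qquad a_m=\delta n^{-6}\ell^{d/2}(1+\ell|m|)^{-k'-d/2},$$
with independent standard Gaussian coefficients.

Consider the block $2^i\le1+\ell|m|<2^{i+1}$, and apply $\ell^{|\gamma|}\partial^\gamma$ with $|\gamma|\le k$. The result is a Gaussian trigonometric polynomial of degree at most $2^{i+1}/\ell$, with standard deviation at most $C\delta n^{-6}2^{-i/n}$. Its expected supremum is at most $C\delta n^{-6}2^{-i/n}\sqrt{i+n}$. The sum over $i$ is at most $C\delta n^{-9/2}$, and Markov's inequality proves (1).

Part (2) is local nondeterminism in the sense of Berman (1973). Let $\chi$ be a rescaled smooth bump with $\chi(u)=1$ that vanishes at distance at least $r$ from $u$. Its Fourier coefficients are $O(r^d(1+r|m|)^{-j})$ for every $j$. Since $1+\ell|m|\le(\ell/r)(1+r|m|)$, its Cameron–Martin norm is at most $Cn^6\delta^{-1}(\ell/r)^{k'}$.

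Consider any functional $\Xi_1(u)-\sum_it_i\Xi_1(u_i)$ with $|u_i-u|\ge r$. It takes the value one on $\chi$. By Cauchy–Schwarz, its standard deviation is at least the reciprocal of that norm, and hence at least $cn^{-6}r^{k'}$. ∎

### A.3 Proof of Lemma 12

For $X_1$ we use local moments, as in the entropy bounds of Ghosal and van der Vaart (2001). Partition $\{R\le\delta/n^2\}$ into $\preceq s^{-d}$ sets of diameter at most $s/n$, and fix a point $y_0$ in each. On each set expand $y\mapsto\phi_s(\cdot-y)$ about $y_0$ in $L^1(\mathbb R^D)$. Since $\|\partial^\gamma\phi_s\|_1\le s^{-|\gamma|}\sqrt{\gamma!}$, the terms with $|\gamma|>n$ contribute at most $e^{-n}$.

On each set, round the moments $\int\{(y-y_0)/s\}^\gamma d\mu_G$ with $|\gamma|\le n$ to multiples of $e^{-n}$. This sorts the functions $G$ into classes, and the logarithm of the number of classes is $\preceq s^{-d}$. Within a class, $\mu_G*\phi_s$ varies by at most $N^Ce^{-n}$ in $L^1$. So does $\lambda_1^G$, since further convolution is a contraction. Replacing $G$ in $\lambda_1^G$ by a fixed member of its class proves the first claim.

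For $X_2$, the Kullback–Leibler divergence between Poisson processes gives
$$I(G;X_2)\le2N\sup_G\int\frac{(\lambda_2^G-\lambda_2^0)^2}{\lambda_2^0}\le2N\sup_G\int\frac{(\lambda_2^G-\lambda_2^0)^2}{\lambda_0}.\tag{A.1}$$
Let $\delta/n<\sigma\le s$ and $R\le n\sigma$. Move each point of $\mathcal M_0$ to $\mathcal M_G$ along a segment of length at most $\delta/n^2\le\sigma/n$.

The points within $2n\sigma$ of $x$ have mass at most $C(n\sigma)^d$, and along their segments $|\nabla\phi_\sigma(x-\cdot)|\le Cn\sigma^{-D-1}e^{-R^2/2\sigma^2}$. Summing over dyadic shells, the remaining points change the density by at most $C\delta\sigma^{-q-1}e^{-n^2}$. Hence
$$|\mu_G*\phi_\sigma-\mu_0*\phi_\sigma|\preceq(\delta/\sigma)E_\sigma\qquad\text{on }\{R\le n\sigma\}.$$

For each of the $O(\log N)$ values $h=2^{-i}s>\delta/n$, let $\bar E_h$ be the integral of $E_\sigma\,d\pi$ over $\max(h/2,\delta/n)<\sigma\le h$. Then $\int\bar E_h\le F(h)$. We claim that $\bar E_h\preceq\lambda_0F(h)/p(h)$.

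If $p(h)\le2F(h)$, this follows from $\bar E_h\le\lambda_0$. Otherwise the levels $\sigma>h$ account for at least half of $p(h)$. On $\{R\le nh\}$, which contains the support of $\bar E_h$, we then have
$$p(h)\,h^{-q}e^{-R^2/2h^2}\preceq\lambda_0,\tag{A.2}$$
while $\bar E_h\le CF(h)h^{-q}e^{-R^2/2h^2}$. This proves the claim.

By Cauchy–Schwarz, (A.1) is $\preceq N\max_h(\delta/h)^2F(h)^2/p(h)$. Apply (4.1) with $r=h^{1/k}$ if $h<\delta$, with $r=\ell$ if $\delta\le h\le\ell$, and with $r=h$ if $h>\ell$. In each case the result is $\preceq\eta\ell^{-d}$. ∎

### A.4 Proof of Lemma 13

The process $X_3$ is the union of a background with intensity $2N\lambda_0$ and a *planted* process with intensity $2N\Delta_G$, where $\Delta_G=\lambda_3^G-\lambda_0$.

Suppose first that $p(\delta)\le2F(\delta)$. Then (4.1) gives $NF(\delta)\le2\eta\ell^{-d}$. Reveal $\Xi$ and the latent torus positions of the samples with $\sigma\le\delta/n$. These are independent of $\omega$. Given them, $X_3$ depends only on the bits of the cubes that are hit. So $I(\omega;X_3)\le2NF(\delta)\le4\eta\ell^{-d}$.

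From now on let $p(\delta)>2F(\delta)$, and put $\bar p=p(\delta)/\delta^q$. As in (A.2), $\bar p\preceq\lambda_0$ on $\{R\le2\delta\}$. It suffices to bound, for each $\omega$, the divergence $\mathrm{KL}$ of the law of $X_3$ given $\omega$ from the law of the background.

We may assume that $\pi(\{0\})=0$. Indeed, moving an atom from $0$ to $\sigma_0<N^{-3k}$ changes none of the bounds below, and $\mathrm{KL}$ is lower semicontinuous as $\sigma_0\downarrow0$. In Steps 2–4, all integrals against $\pi$ are over $(0,\delta/n]$.

**Step 1: the scale at which planted points stand out.** Let $h_*$ be the larger of $N^{-3k}$ and $\sup\{h\le\delta:F(h)>\bar ph^q\}$. Then $F(h)\le\bar ph^q$ on $[h_*,\delta]$, with equality at $h_*$ unless $h_*=N^{-3k}$. Splitting the integral defining $p(h)$ dyadically gives $p(h)\preceq\bar ph^q$ on this interval. By (4.1) with $r=h^{1/k}$,
$$Nh^{d/k-q}F(h)^2/\bar p\preceq\eta\quad(h_*\le h\le\delta),\qquad NF(h_*)h_*^{d/k}\preceq\eta.\tag{A.3}$$
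The second bound follows from the first if $h_*>N^{-3k}$, and it is trivial otherwise.

**Step 2: averaging out the background and the field.** Let $G'$ be an independent copy of $G$ given $\omega$. The likelihood ratio is
$$\mathbb E_{G'}\Big[e^{-2N\int\Delta_{G'}}\prod_{x\in X_3}\Big(1+\frac{\Delta_{G'}(x)}{\lambda_0(x)}\Big)\Big].$$
Averaging over the background points cancels the exponential factor. By Jensen's inequality,
$$\mathrm{KL}\le\mathbb E\log\mathbb E_{G'}\prod_{x\text{ planted}}\Big(1+\frac{\Delta_{G'}(x)}{\lambda_0(x)}\Big).\tag{A.4}$$

Since $\Phi$ is bi-Lipschitz and $G$ is 1-Lipschitz,
$$(\mu_G*\phi_\sigma)(\Phi(u,\zeta))\le C\phi^{(q)}_{C\sigma}(\zeta-G(u)),$$
where $\phi^{(q)}$ denotes the Gaussian density on $\mathbb R^q$. The right-hand side of (A.4) increases with $\Delta_{G'}$ and with the planted set, so we use this bound for both. The planted points become a Poisson process $(u_i,\sigma_i)$ of intensity $CN\,du\,\pi(d\sigma)$, with normal coordinates $\zeta_i=G(u_i)+C\sigma_iZ_i'$. At a cost of $\log2$, we also remove the conditioning on the field in $G'$.

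Expand the product over subsets $S$ of the planted points. By Jensen's inequality again, we may average over the $Z_i'$ inside the logarithm. For given noise levels $\sigma_i'$ in the factors $\Delta_{G'}$, the term of $S$ is now at most $(n^C/\bar p)^{|S|}$ times a value of the density of the Gaussian vector
$$\Big(G'(u_i)+C\sqrt{\sigma_i^2+\sigma_i'^2}\,Z_i''\Big)_{i\in S}.$$
List $S$ in any order, and let $r_i$ be the minimum of $\ell$ and the distances from $u_i$ to its predecessors. By successive conditioning and Lemma 11(2), this density is at most $\prod_{i\in S}n^C(\sigma_i+\sigma_i'+r_i^{k'})^{-q}$.

Split $S=S_1\cup S_2$, where $S_1$ contains the indices with $\max(\sigma_i,\sigma_i')\le h_*$. List $S_1$ first, and order each part by independent uniform labels attached to the points. We obtain $\mathrm{KL}\le\log2+\mathbb E\log V$, where
$$V=\sum_{S_1\cap S_2=\emptyset}\ \prod_{i\in S_1}a_1(\sigma_i,r_i)\prod_{i\in S_2}a_2(\sigma_i,r_i),$$
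$$a_1(\sigma,r)=\frac{n^CF(h_*)}{\bar p\,r^{k'q}}\mathbf 1\{\sigma\le h_*\},\qquad a_2(\sigma,r)=\frac{n^C}{\bar p}\int_{\max(\sigma,\sigma')>h_*}\frac{\pi(d\sigma')}{(\sigma+\sigma'+r^{k'})^q}.$$

**Step 3: a fractional moment.** Rare tight clusters can make $\mathbb EV$ infinite. We therefore use a fractional moment, a standard device in the study of disordered systems. Let $\theta=1$ if $d>kq$, and $\theta=(d-1/n)/(k'q)$ otherwise.

The function $t\mapsto t^\theta$ is subadditive, and for each $S_1$ the sum over $S_2$ is at least one. Thus
$$V^\theta\le\sum_{S_1\cap S_2=\emptyset}\ \prod_{S_1}a_1^\theta\prod_{S_2}a_2.$$
For a nonincreasing function $a\ge0$ and a point with $j$ predecessors,
$$\int_{\mathbb T}a(r_i)\,du_i\le(C\ell^{-d}+j)\int_{|u|\le\ell}a(|u|)\,du.$$
Put
$$\eta_1=CN\iint_{|u|\le\ell}(a_1^\theta+a_2)(\sigma,|u|)\,du\,\pi(d\sigma).$$
Apply Mecke's formula for Poisson processes, and integrate the points from last to first. If $\eta_1\le1/4$, this gives
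$$\mathbb EV^\theta\le\sum_{m_1,m_2\ge0}\frac{\eta_1^{m_1+m_2}}{m_1!\,m_2!}\prod_{j=0}^{m_1+m_2-1}(C\ell^{-d}+j)=(1-2\eta_1)^{-C\ell^{-d}}.$$
Then $\mathbb E\log V\le\theta^{-1}\log\mathbb EV^\theta\le C\eta_1\ell^{-d}$. It remains to show that $\eta_1\preceq\eta$.

**Step 4: the bound on $\eta_1$.** For $a_2$, split according to $\max(\sigma,\sigma')\in(h/2,h]$ with $h=2^{-i}\delta>h_*$. Such pairs have mass at most $F(h)^2$. Since $h\ge N^{-3k}$, we have $h+|u|^{k'}\ge c(h+|u|^k)$, and so
$$\int_{|u|\le\ell}(h+|u|^{k'})^{-q}\,du\preceq\max_{h\le h'\le\delta}h'^{\,d/k-q}.$$
As $F(h)\le F(h')$, (A.3) shows that $a_2$ contributes $\preceq\eta$.

If $d>kq$, then $a_1$ contributes $\preceq NF(\delta)^2\ell^{d-kq}/\bar p\preceq\eta$, by (A.3) with $h=\delta$. If $d\le kq$, then $\int_{|u|\le\ell}|u|^{-k'q\theta}du\le Cn$, so $a_1^\theta$ contributes
$$\preceq NF(h_*)\big(F(h_*)/\bar p\big)^\theta\le NF(h_*)h_*^{q\theta}\preceq\eta.$$
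The last step uses $q\theta=d/k-O(1/n)$, $h_*\ge N^{-3k}$ and (A.3). ∎
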